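# Delayed Higher Order Sliding Mode Control with an Order-Optimal Input-to-State Gain

Claude

*Autonomous unpublished manuscript*

**Abstract.** A chain of $n\ge2$ integrators with full state measurement is considered. The matched disturbance has a known bound $\Delta$, while the measurement noise and the mismatched perturbation have an unknown amplitude $\varepsilon$. Labbadi, Efimov and Fridman established input-to-state stability (ISS) of a delayed higher order sliding mode controller whose exponent $\chi$ is close to one. Under the decay inequality on which that design rests, we prove ISS with a hyperexponential transient for every $\chi>1$, and show that the gain has exact order $\varepsilon^{1/n}$ for small $\varepsilon$. The main result removes this noise amplification. A modified delayed law, tuned by matrix inequalities that are always feasible, respects any prescribed control bound $U>\Delta$, has a hyperexponential transient, and has a gain of order $\varepsilon+\varepsilon^n$. No feedback bounded by $U$ has a gain of smaller order at any amplitude. When $\varepsilon=0$ and the matched disturbance $d$ is uniformly continuous, the control converges to $-d$.

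**Key words.** High order sliding mode control; time delay; input-to-state stability; measurement noise; implicit Lyapunov function.

## 1. Introduction

Sliding mode control (SMC) rejects bounded matched disturbances exactly with a bounded input [15]. Higher order SMC (HOSMC) also brings the whole state of an integrator chain to zero in finite time [9], and the implicit Lyapunov function (ILF) method [5, 12] reduces its tuning to linear matrix inequalities (LMIs). These benefits have two costs. The first is chattering. The second is sensitivity to noise: homogeneity gives ISS [1], but for a chain of length $n$ and a small noise of amplitude $\varepsilon$, the resulting bound on the state is of order $\varepsilon^{1/n}$ [9].

Delayed SMC [3] addresses the first cost. Its gain depends on a window of past measurements, and finite-time convergence is traded for hyperexponential convergence (see also [10]). For an extension of this algorithm to arbitrary relative degree, Labbadi, Efimov and Fridman [7, Theorem 9] proved ISS with respect to noise and mismatched perturbations, provided that a tuning exponent $\chi>1$ is close to one. Their noise gain is implicit, and no rate is given for the perturbed transient. The goal of this note is to find the best order of the gain for this problem and to attain it by a delayed law.

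To see what is involved, take the double integrator
$$\dot x_1=x_2+\delta_1,\qquad \dot x_2=u+d,\qquad y=x+w .$$
The control of [7] is $u=-k_1y_1/\Psi^2-k_2y_2/\Psi$, where $\Psi$ is a delayed version of an ILF $V(y)$. Let a sensor offset $w_1=\varepsilon$ appear while the plant is at rest. The controller removes most of the apparent position error in a time of order $\sqrt\varepsilon$, and so creates a velocity of order $\sqrt\varepsilon$. The delay does not prevent this. Our remedy is to divide $y$ by its recent amplitude $L$, capped at one, before the ILF is evaluated:
$$u=-\operatorname{sat}_U\Big(\frac{k_1y_1}{L\Phi^2}+\frac{k_2y_2}{L\Phi}\Big),\qquad \Phi=\max\{V(y/L),\,L^\chi\}.$$
The velocity requested by the controller is now proportional to $L$, while the full authority $U$ remains available against $d$.

For chains of length $n\geq2$ with full state measurement, the following results are obtained.

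1. Under the ILF decay inequality used in [7], the controller of [7] gives ISS with a hyperexponential transient for all $\chi>1$ and all delays. Its small-signal gain has exact order $\varepsilon^{1/n}$ (Theorem 3).
2. The normalized law, tuned as in Section 4, gives ISS with a hyperexponential transient and an explicit gain of order $\varepsilon+\varepsilon^n$, for any control bound $U>\Delta$ (Theorem 6).
3. This order is optimal at every amplitude among all feedbacks bounded by $U$ (Theorem 7).
4. For $\varepsilon=0$ and uniformly continuous $d$, the normalized law satisfies $u+d\to0$ (Theorem 8). For the original law, such an identification property is discussed and simulated in [7], without a proof.

Some of these features are known separately. Periodic delayed feedback gives fixed-time ISS with linear gains [16], but that control is linear, hence unbounded, and the matched disturbance remains in the estimate. Gains growing in time give hyperexponential convergence of the first coordinate under mismatched perturbations; for nonsmooth perturbations they are capped to obtain ISS [6]. Homogeneous designs for saturated chains are studied in [2]. The closest idea to our normalization is due to Polyakov and Krstic [13], who scale a homogeneous feedback by the initial state to obtain a constant settling time. Here the scale is a running maximum of noisy data, and its variation has to be controlled in the proof.

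The technical difficulty is that the normalized plant has input gain $1/L$, which is unbounded. A quadratic ILF multiplies the effect of a wrong control sign by this gain. We therefore use a modified ILF that does not depend on $x_n$ near the switching surface.

### Notation

- $|\cdot|$ is the Euclidean norm and $e_1,\dots,e_n$ is the standard basis. For $P\succ0$, $\langle x,z\rangle_P=x^\top Pz$, and $|\cdot|_P$ denotes the associated vector and operator norms.
- $D(\lambda)=\operatorname{diag}\{\lambda^n,\dots,\lambda\}$, $G=\operatorname{diag}\{n,\dots,1\}$ and $p=\operatorname{tr}G=n(n+1)/2$.
- $\operatorname{sat}_U(s)=\max\{-U,\min\{U,s\}\}$.
- $C_\eta=C([-\eta,0],\mathbb R^n)$ has the uniform norm $\|\cdot\|$, and $\|\cdot\|_\infty$ is the essential supremum norm.
- For a continuous scalar function $v$, $\bar v(t)=\max_{[t-\eta,t]}v$.
- $\mathcal K$ and $\mathcal{KL}$ are the usual classes of comparison functions.

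## 2. Problem Statement

Let $n\ge2$ and consider
$$\dot x=Ax+b(u+d)+\delta,\qquad y=x+w, \tag{2.1}$$
where $Ae_1=0$, $Ae_{i+1}=e_i$ and $b=e_n$. The inputs are measurable, with $\|d\|_\infty\le\Delta$ for a known $\Delta>0$, and $b^\top\delta\equiv0$. The controller stores $y$ over a window of length $\eta>0$. Accordingly, the initial condition is $x_0\in C_\eta$, and $w$ is defined on $[-\eta,\infty)$. The amplitude
$$\varepsilon=\max\{\|w\|_\infty,\|\delta\|_\infty\}<\infty$$
is unknown.

We seek a bounded time-invariant feedback such that, for some $\Theta,\iota\in\mathcal K$ and $\varkappa>0$,
$$|x(t)|\le\Theta(\|x_0\|)\,e^{-e^{\varkappa t}}+\iota(\varepsilon),\qquad t\ge0, \tag{2.2}$$
for all $x_0,d,w,\delta$. The gain $\iota$ should be as small as possible.

## 3. Preliminaries

### 3.1. ILF-based HOSMC

Let $P\succ0$ and $H=PG+GP\succ0$. The ILF $V$ is defined by $V(0)=0$ and $|D(1/V(x))x|_P=1$ for $x\ne0$ [12]. It is continuous, smooth outside the origin, and satisfies
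$$V(D(\lambda)x)=\lambda V(x),\qquad |x|\le\lambda_{\min}(P)^{-1/2}\max\{V(x),V(x)^n\}. \tag{3.1}$$
We will use the identities $D(\lambda)A=\lambda AD(\lambda)$ and $D(\lambda)b=\lambda b$.

The eigenvalues of $P^{-1}H$ are positive and sum to $2p$, so $H\preceq2pP$. The derivative of $|D(\lambda)z|_P^2$ with respect to $\ln\lambda$ is $(D(\lambda)z)^\top HD(\lambda)z$. Hence, if $H\succeq P$, then
$$\lambda^{1/2}|z|_P\le|D(\lambda)z|_P\le\lambda^p|z|_P,\qquad\lambda\ge1. \tag{3.2}$$

For $\varepsilon=0$, the control $u=KD(1/V(x))x$ gives $\dot V\le-\varrho<0$ outside the origin exactly when
$$2\langle z,Az+b(Kz+d)\rangle_P\le-\varrho\,z^\top Hz\qquad\text{for }|z|_P=1,\ |d|\le\Delta. \tag{3.3}$$
This decay is the conclusion of [7, Theorem 1], with $\varrho=\varrho_1-\varrho_2\Delta^2$, and the robustness proof in [7] is built on it. We assume (3.3) directly. The main LMI of [7] bounds the left side of (3.3) by $-\varrho_1z^\top Hz+\varrho_2\Delta^2$, so it implies (3.3) under the normalization $H\succeq P$. (The normalization printed in [7] is $H\succeq I_n$.)

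### 3.2. Time-delay systems

Both feedbacks below are bounded and involve division by a functional of the measured history, $\Psi$ or $L$. A *solution* is a continuous extension of $x_0$ that is locally absolutely continuous for $t\geq0$ and satisfies (2.1) almost everywhere. Here $u$ is measurable, respects the control bound, and equals the feedback value whenever the functional is positive.

Solutions exist for all $t\ge0$. Indeed, replace the functional by its maximum with $1/j$. The resulting equation has a Carathéodory solution, which is global because $u$ is bounded. Along a subsequence $j\to\infty$, the states converge locally uniformly and the controls converge weakly-$*$. The controls also converge pointwise wherever the limiting functional is positive, so the limit is a solution. All statements below concern all solutions.

### 3.3. Robust stability

**Definition 1.** The closed loop is *ISS with gain* $\iota\in\mathcal K$, uniformly in $d$, if there is $\beta\in\mathcal{KL}$ such that $|x(t)|\le\beta(\|x_0\|,t)+\iota(\varepsilon)$ for all $x_0,d,w,\delta$ and $t\ge0$.

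Estimate (2.2) is a special case. We need the following form of the Razumikhin argument (cf. [10, 14]).

**Lemma 2.** *Fix $\nu\in(0,1)$ and $\vartheta>0$. Consider a family of pairs $(v,r)$, where $r\ge0$ and $v:[-\eta,\infty)\to[0,\infty)$ is continuous and is locally Lipschitz on $\{t>0:v(t)>0\}$. Suppose that for almost all $t>0$,*
$$v>\max\{r,(1-\nu)\bar v\}\ \Longrightarrow\ \dot v\le-\vartheta\min\{1,v\}. \tag{3.4}$$
*Put $m=\max\{\bar v,r\}$.*

*(a) The function $m$ is nonincreasing. For all $s,c>0$ there is $T(s,c)\ge\eta$, common to the family, such that $\bar v(0)\le s$ implies $m(T(s,c))\le\max\{c,r\}$.*

*(b) Let $\varkappa'>0$. Suppose that for each $s>0$ there is $T'$, common to the family, such that $\bar v(0)\le s$ implies*
$$m(t)\le\max\{er,\exp(-e^{\varkappa'(t-T')})\},\qquad t\ge T'. \tag{3.5}$$
*Then for each $\varkappa\in(0,\varkappa')$ there is $\Theta_0\in\mathcal K$ such that $m(t)\le\max\{er,\Theta_0(\bar v(0))e^{-e^{\varkappa t}}\}$ for all $t\geq0$.*

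*Proof.* (a) Suppose that $v$ reaches a level above $m(t_0)$ after time $t_0$, and let $t_1$ be the first time it does so. Then $v(t_1)=\bar v(t_1)>r$. By (3.4), $v$ is strictly decreasing near $t_1$, which is a contradiction. Thus $m$ is nonincreasing.

If $r\ge s$, then $m\equiv r$. Otherwise $v\le s$, and (3.4) gives
$$v(t)\le\max\{r,c,(1-\nu)m(t_0)\}\quad\text{for } t\ge t_0+\frac{s}{\vartheta\min\{1,c\}}.$$
The function $m$ obeys the same bound $\eta$ time units later. Repeating this step a number of times that depends only on $s,c,\nu$ proves the claim.

(b) Use $m\le\max\{s,r\}$ before $T'$ and (3.5) afterwards. Since $\varkappa<\varkappa'$, there is a nondecreasing function $B$ such that $m(t)\le\max\{er,B(s)e^{-2e^{\varkappa t}}\}$ for all $t\geq0$. The minimum of $s$ and $B(s)e^{-2e^{\varkappa t}}$ is at most $\sqrt{sB(s)}\,e^{-e^{\varkappa t}}$. Finally, $\sqrt{sB(s)}$ has a majorant of class $\mathcal K$. ∎

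## 4. Design of delayed HOSMC

### 4.1. The original law

The controller studied in [7] is
$$u=KD(1/\Psi)y,\qquad \Psi=\max\{V(y),\,e^{1-\chi}\min\{M,M^\chi\}\},\qquad M(t)=\operatorname*{ess\,sup}_{[t-\eta,t]}V(y). \tag{4.1}$$
It is bounded by $\max_{|z|_P\le1}|Kz|$. The next theorem removes the restriction on $\chi$ and shows that no choice of $\chi$ and $\eta$ improves the order of the small-signal gain.

**Theorem 3.** *Let $P\succ0$, $H\succ0$, and let (3.3) hold with $\varrho>0$. Take any $\chi>1$ and $\eta>0$.*

*(a) For every $\varkappa\in(0,\eta^{-1}\ln\chi)$, the system (2.1), (4.1) satisfies (2.2) with $\iota(s)=C(s^{1/n}+s^n)$. The constant $C$ does not depend on $\chi$, $\eta$ or $\varkappa$.*

*(b) There is $c_*>0$ such that every ISS gain of this system satisfies $\iota(s)\ge c_*s^{1/n}$ for all sufficiently small $s$.*

*Proof.* (a) Put $v=V(x)$. Where $v>0$, let
$$\zeta=D(1/v)x,\quad \tilde w=D(1/v)w,\quad\tilde\delta=vD(1/v)\delta,\quad\psi=\Psi/v .$$
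If $\psi>0$, differentiation of $|\zeta|_P=1$ gives
$$(\zeta^\top H\zeta)\,\dot v=2\big\langle\zeta,\ A\zeta+b\big(KD(1/\psi)(\zeta+\tilde w)+d\big)+\tilde\delta\big\rangle_P .$$
By (3.3) and compactness, there is $\nu\in(0,1/4]$ such that $\dot v\le-\varrho/2$ whenever $|\psi-1|\le3\nu$ and $|\tilde w|,|\tilde\delta|\le\nu$. By uniform continuity, there is $\nu'\in(0,\nu]$ such that $|V(z+z')-V(z)|\le\nu$ whenever $V(z)\le1$ and $|z'|\le\nu'$. Neither number depends on $\chi$ or $\eta$.

Set $r=\max\{\varepsilon/\nu',(\varepsilon/\nu')^{1/n}\}$ and $m=\max\{\bar v,r\}$. For positive $\lambda\ge r$ we have $|D(1/\lambda)w|\le\nu'$. Since $\delta_n=0$, we also have $|\lambda D(1/\lambda)\delta|\le\nu'$. Homogeneity now gives $|V(y)-v|\le\nu\max\{v,r\}$ almost everywhere, and hence $M\le(1+\nu)m$. For $v>r$ it follows that
$$(1-\nu)v\le\Psi\le\max\big\{(1+\nu)v,\ \min\{(1+\nu)m,(2m)^\chi\}\big\}.$$
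Since $(1+\nu)/(1-\nu)\le1+3\nu$, we obtain
$$v>r,\quad v\ge\min\{(1-\nu)m,(2m)^\chi\}\ \Longrightarrow\ \dot v\le-\varrho/2. \tag{4.2}$$
In particular, Lemma 2(a) applies.

Choose $\chi'\in(1,\chi)$ and $\eta'>\eta$ with $\varkappa'=(\ln\chi')/\eta'>\varkappa$. Choose $c\in(0,1/e]$ such that $2c/\varrho\le\eta'-\eta$ and $(2s)^\chi\le s^{\chi'}$ on $[0,c]$. If $m(t)\le c$, then (4.2) brings $v$ to at most $\max\{r,m(t)^{\chi'}\}$ within time $\eta'-\eta$ and keeps it there. Thus
$$m(t+\eta')\le\max\{r,m(t)^{\chi'}\}.$$
For $r<c$, iteration from $T(s,c)$ gives (3.5) with $T'=T(s,c)+\eta'$. For $r\ge c$, (3.5) follows directly from Lemma 2(a). Lemma 2(b) and (3.1) complete the proof of (a).

(b) Take $x_0=0$, $d=0$, $\delta=0$ and $w\equiv se_1$. Since $Ae_1=0$, the output $y$ solves the unperturbed closed loop with constant history $se_1$. Put $v_0=V(se_1)=s^{1/n}V(e_1)$ and $t_1=2v_0/\varrho$.

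Applying (4.2) to $y$ with $r=0$ gives $V(y(t_1))\le(2v_0)^\chi$. Therefore $|y_1(t_1)|=O(s^\chi)$, and $|x_1(t_1)|\ge s/2$ for small $s$. On the other hand, $x(0)=0$ implies $|x_1(t_1)|\le t_1^{n-1}\max_{[0,t_1]}|x_n|$. Hence
$$\iota(s)\ge\frac{s}{2t_1^{n-1}}=c_*s^{1/n}.\qquad∎$$

### 4.2. The normalized law

Fix any $U>\Delta$, $\eta>0$ and $\chi>1$, and take $a\ge2p^2/\eta$. Let $X=X^\top$ and $\gamma>0$ solve the LMIs
$$XG+GX\succeq X\succ0,\qquad AX+XA^\top+4aX\preceq\gamma bb^\top,\qquad\begin{bmatrix}X&\gamma b\\ \gamma b^\top&(U-\Delta)^2\end{bmatrix}\succeq0. \tag{4.3}$$
Put $P=X^{-1}$ and $\sigma(z)=b^\top Pz/|b|_P$, and choose
$$0<\mu\le\min\Big\{\frac1{40|G|_P},\frac a{2|A|_P+1}\Big\},\qquad k\ge\frac{2U}\mu. \tag{4.4}$$
The proposed control is
$$\begin{gathered}u=-\operatorname{sat}_U(k\sigma(z)),\qquad z=D(1/\Phi)\frac yL,\\ \Phi=\max\{V(y/L),L^\chi\},\qquad L(t)=\min\Big\{1,\operatorname*{ess\,sup}_{[t-\eta,t]}|y|_P\Big\}.\end{gathered} \tag{4.5}$$
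Like (4.1), it requires one ILF evaluation and one running maximum. It is locally Lipschitz in $(y,L)$ for $L>0$, and $|z|_P\le1$. Acting along $b^\top Pz$ is the classical min-max choice [4].

Feasibility follows from a weighted Gramian, as in the controllability function method [5] and in low gain design [17].

**Lemma 4.** *The LMIs (4.3) are feasible for all $a>0$ and $U>\Delta$.*

*Proof.* Let $\varphi(s)=e^{-As}b$ and $X_0=\int_0^\infty e^{-4as}\varphi\varphi^\top ds$. Controllability gives $X_0\succ0$. We have $A\varphi=-\varphi'$ and $G\varphi=\varphi+s\varphi'$. Integration by parts yields
$$AX_0+X_0A^\top+4aX_0=bb^\top,\qquad GX_0+X_0G=X_0+4a\int_0^\infty se^{-4as}\varphi\varphi^\top ds\succeq X_0 .$$
Take $\gamma=(U-\Delta)^2/(b^\top X_0^{-1}b)$ and $X=\gamma X_0$. ∎

In terms of $P$, the LMIs state that $H\succeq P$ and that, for all $\zeta\in\mathbb R^n$,
$$\langle\zeta,A\zeta\rangle_P\le-2a|\zeta|_P^2+\tfrac\gamma2|b|_P^2\sigma(\zeta)^2,\qquad\gamma|b|_P\le U-\Delta. \tag{4.6}$$

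### 4.3. A flattened ILF

The following functions are used only in the analysis. Put $\nu=\mu^2$. Let $\Pi\zeta=\zeta-\sigma(\zeta)b/|b|_P$ be the $P$-orthogonal projection onto $\ker\sigma$, and define the norm
$$N(\zeta)=\max\{|\Pi\zeta|_P,\ \sqrt{1-\nu}\,|\zeta|_P\}.$$
Then $N(\zeta)\le|\zeta|_P\le(1+\nu)N(\zeta)$. The first entry of the maximum is active exactly when $|\sigma(\zeta)|\le\mu|\zeta|_P$, and it does not depend on $\zeta_n$. Thus a change of order $\mu^2$ in the norm creates a flat band of width of order $\mu$.

Since $Gb=b$, we have $\langle\Pi\zeta,G\zeta\rangle_P=\langle\Pi\zeta,G\Pi\zeta\rangle_P$. The proof of (3.2) therefore applies to both entries of $N$:
$$\lambda^{1/2}N(\zeta)\le N(D(\lambda)\zeta)\le\lambda^pN(\zeta),\qquad\lambda\ge1. \tag{4.7}$$
Define $W(0)=0$ and $N(D(1/W(x))x)=1$ for $x\neq0$. By (4.7), $W$ is well defined and continuous, it is locally Lipschitz outside the origin, and $W(x/\ell)$ is nonincreasing in $\ell>0$. By (3.2),
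$$|D((1-\nu)/W(x))x|_P\le\sqrt{1-\nu}\,|D(1/W(x))x|_P\le1,$$
so that
$$V\le W/(1-\nu). \tag{4.8}$$
From now on, let
$$r=\sqrt{\lambda_{\max}(P)}\;\varepsilon/\nu .$$

**Lemma 5.** *Consider a solution of (2.1), (4.5). Let $\ell\in(0,1]$ and $\tau>0$ be locally Lipschitz functions on an open time interval, such that $\zeta=D(1/\tau)x/\ell$ satisfies $N(\zeta)\equiv1$. At almost every instant at which*
$$|L/\ell-1|\le4\nu,\qquad\tau\ge(1-\nu)L^\chi,\qquad\ell\min\{\tau,\tau^n\}\ge r, \tag{4.9}$$
*there is $g\in[1/2,p]$ such that*
$$g\dot\tau+\tau\dot\ell/\ell\le-a. \tag{4.10}$$

*Proof.* Put $\tilde w=D(1/\tau)w/\ell$ and $\tilde\delta=\tau D(1/\tau)\delta/\ell$. The last condition in (4.9), together with $\delta_n=0$, gives $|\tilde w|_P,|\tilde\delta|_P\le\nu$.

We first compare $\zeta$ with the vector $z$ used by the controller. Note that $|G|_P\ge2$, so $\mu\le1/80$. The vector
$$\hat z=D(1/\tau)y/L=(\ell/L)(\zeta+\tilde w)$$
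satisfies $|\hat z-\zeta|_P\le6\nu$ and $1-6\nu\le|\hat z|_P\le1+7\nu$. By (3.2), $V(\hat z)$ lies between $1$ and $|\hat z|_P^2$. Since $\Phi/\tau=\max\{V(\hat z),L^\chi/\tau\}$, we get $|\ln(\Phi/\tau)|\le15\nu$. As $z=D(\tau/\Phi)\hat z$,
$$|z-\zeta|_P\le6\nu+(e^{15\nu|G|_P}-1)(1+7\nu)\le19|G|_P\,\mu^2\le\mu/2. \tag{4.11}$$

Next, differentiation of $\zeta$ gives
$$\tau\dot\zeta=F-\dot\tau G\zeta-\frac{\tau\dot\ell}\ell\zeta,\qquad F=A\zeta+\frac{b(u+d)}\ell+\tilde\delta. \tag{4.12}$$
Let $q=\Pi\zeta$ if $|\sigma(\zeta)|\le\mu|\zeta|_P$, and let $q=(1-\nu)\zeta$ otherwise. In both cases
$$|q|_P\le1,\qquad\langle q,\zeta\rangle_P=1,\qquad g:=\langle q,G\zeta\rangle_P\in[1/2,p].$$
The active entry of $N(\zeta)$ equals one at the instant considered and is at most one nearby. Its derivative therefore vanishes, that is, $\langle q,\dot\zeta\rangle_P=0$. Hence the left side of (4.10) equals $\langle q,F\rangle_P$.

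In the first case $\langle q,b\rangle_P=0$, so the term containing $1/\ell$ drops out. Moreover, $\sigma(q)=0$, $|q|_P=1$ and $|\zeta-q|_P\le2\mu$. By (4.6) and (4.4),
$$\langle q,F\rangle_P\le-2a+2\mu|A|_P+\nu\le-a .$$

In the second case $|\sigma(\zeta)|>\mu$. By (4.11), $\sigma(z)$ has the sign of $\sigma(\zeta)$ and $|\sigma(z)|\ge\mu/2$. Thus $u=-U\operatorname{sign}\sigma(\zeta)$. Using (4.6), $\ell\le1$ and $|\sigma(\zeta)|\le2$, we obtain
$$\langle q,F\rangle_P\le-2a+(1-\nu)|b|_P|\sigma(\zeta)|\Big(\tfrac\gamma2|b|_P|\sigma(\zeta)|-(U-\Delta)\Big)+\nu\le-a .\qquad∎$$

## 5. Main result

**Theorem 6.** *Let $n\ge2$, $U>\Delta$, $\eta>0$ and $\chi>1$. Let $a\geq2p^2/\eta$ and let (4.3), (4.4) hold. Then $|u|\le U$, and every solution of (2.1), (4.5) satisfies (2.2) with*
$$\varkappa=\frac1{8n\eta},\qquad\iota(s)=\frac{2\max\{c_0s,(c_0s)^n\}}{\sqrt{\lambda_{\min}(P)}},\qquad c_0=\frac{e\sqrt{\lambda_{\max}(P)}}{\mu^2}.$$

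*Proof.* Define $R(x)=N(x)$ if $N(x)\le1$, and $R(x)=W(x)$ otherwise. This function is locally Lipschitz, and
$$|x|\le2\lambda_{\min}(P)^{-1/2}\max\{R(x),R(x)^n\}. \tag{5.1}$$
Put $v(t)=R(x(t))$ and $m=\max\{\bar v,r\}$.

*Step 1: the Razumikhin condition.* Where $v>0$, let $\ell=\min\{1,v\}$ and $\tau=\max\{1,v\}$. Then $N(D(1/\tau)x/\ell)=1$. Suppose that $v>\max\{r,(1-\nu)\bar v\}$. The last two conditions in (4.9) hold because $\tau\ge1\ge L$ and $\ell\tau=v$.

To check the first condition, note that
$$|y|_P\ge|D(1/\tau)y|_P\ge(1-\nu)\ell .$$
At every Lebesgue point $t$ of $|y|_P$, its value does not exceed its essential supremum over $[t-\eta,t]$. Hence $L\ge(1-\nu)\ell$ at almost all instants under consideration. If $v\ge1-\nu$, then $L\le1\le\ell/(1-\nu)$. Otherwise $\bar v<1$, so $v=N(x)$ throughout the window, and
$$L\le(1+\nu)\bar v+\nu r\le\Big(\frac{1+\nu}{1-\nu}+\nu\Big)\ell\le(1+4\nu)\ell .$$

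Thus (4.10) holds. It gives $\dot v\le-av$ for $v<1$ and $\dot v\le-a/p$ for $v>1$. Almost everywhere on $\{v=1\}$ we have $\dot\ell=\dot\tau=0$, which is incompatible with (4.10), so the instants under consideration with $v=1$ form a null set. This proves (3.4) with $\vartheta=a/p$. In particular, $m$ is nonincreasing.

*Step 2: a residual set is reached within each window.* Let $t_0\ge\eta$ satisfy $m_0:=m(t_0)\le1/8$, and put $t_1=t_0+\eta$. Suppose that $m_1:=m(t_1)>r$. On $[t_0,t_1]$, take
$$\ell=m=\bar v,\qquad\tau=W(x/\ell)\in[0,1],\qquad S=\ell^2\tau .$$
The function $\ell$ is positive, Lipschitz and nonincreasing, and $(1-\nu)\ell\le L\le(1+2\nu)\ell$. By (4.7),
$$\ell\tau^p\le v\le\ell\tau^{1/2}=\sqrt S. \tag{5.2}$$
Let $\mathcal E$ be the set of instants in $[t_0,t_1]$ at which
$$\tau\le\max\{(1-\nu)L^\chi,(r/\ell)^{1/n}\}. \tag{5.3}$$
Lemma 5 applies almost everywhere outside $\mathcal E$. Since $\dot\ell\le0$ and $1/g\le2$, it gives
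$$\dot S=\ell^2\Big(\dot\tau+\frac{2\tau\dot\ell}\ell\Big)\le\frac{\ell^2}g\Big(g\dot\tau+\frac{\tau\dot\ell}\ell\Big)\le-\frac ap\,\ell^2. \tag{5.4}$$

We claim that $\mathcal E\ne\emptyset$. Suppose otherwise, and put $\lambda=(\ell/m_1)^2\ge1$ and $Z=S/m_1^2=\lambda\tau>0$. The interval $[t_0,t_1]$ is the window that defines $m_1$, so $v\le m_1$ on it. By (5.2), $\tau\le\lambda^{-1/(2p)}$. Therefore $\lambda\ge\max\{1,Z^\theta\}$, where $\theta=2p/(2p-1)$. Now (5.4) gives $\dot Z\le-(a/p)\max\{1,Z^\theta\}$, and so
$$\frac{a\eta}p<\int_0^\infty\frac{dZ}{\max\{1,Z^\theta\}}=2p .$$
This contradicts $a\eta\ge2p^2$ and proves the claim.

*Step 3: contraction.* Since $L^\chi\le L\le2\ell$ and $\ell\le m_0$, on $\mathcal E$ we have
$$S\le S_*:=m_0^2\max\{2m_0,(r/m_0)^{1/n}\}.$$
By (5.4), $S$ decreases wherever $S>S_*$. As $\mathcal E\neq\emptyset$, it follows that $S(t_1)\le S_*$.

Put $\kappa=2n/(2n-1)\le4/3$. For $m_0\le1/8$ we have $\sqrt2\,m_0^{3/2}\le m_0^\kappa$, so (5.2) yields
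$$v(t_0+\eta)\le f(m(t_0)),\qquad f(s):=\max\{s^\kappa,\ s^{1/\kappa}r^{1-1/\kappa}\}.$$
This also holds when $m(t_1)=r$, because $f(s)\ge r$ for $s\ge r$. Apply it to all starting times in $[t_0,t_0+\eta]$. Since $f$ is nondecreasing and $m$ is nonincreasing,
$$m(t_0+2\eta)\le f(m(t_0)). \tag{5.5}$$

*Step 4: the rate.* Let $\bar v(0)\le s$ and $T=T(s,1/8)$. We show that
$$m(T+2j\eta)\le\max\{er,\exp(-\kappa^{j/2}/\sqrt2)\},\qquad j=0,1,\dots \tag{5.6}$$
For $r\ge1/8$ this follows from $m(T)=r$. For $r=0$ it follows directly from (5.5).

For $0<r<1/8$, put
$$\alpha_j=-\ln m(T+2j\eta)\ge1,\qquad\beta_j=\ln\frac{m(T+2j\eta)}r\ge0 .$$
The sequence $\alpha_j$ is nondecreasing, and $\alpha_j+\beta_j$ is constant. By (5.5), at each step either $\alpha_{j+1}\ge\kappa\alpha_j$ or $\beta_{j+1}\le\beta_j/\kappa$. If $\beta_j\le1$, then (5.6) holds. If $\beta_j>1$, then
$$\frac{\alpha_j}{\beta_j}\ge\kappa^j\frac{\alpha_0}{\beta_0}\ge\frac{\kappa^j}{\alpha_j+\beta_j}.$$
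Thus $\kappa^j\le\alpha_j(\alpha_j+1)\le2\alpha_j^2$, and (5.6) holds again.

Since $m$ is nonincreasing, (5.6) implies (3.5) with $\varkappa'=(\ln\kappa)/(4\eta)>1/(8n\eta)$ and $T'=T+(\ln2)/\varkappa'$. The value $\bar v(0)$ is bounded by a class $\mathcal K$ function of $\|x_0\|$, and $er=c_0\varepsilon$. Lemma 2(b) and (5.1) complete the proof. ∎

Any prescribed rate $\varkappa$ is obtained by shortening $\eta$ and increasing $a$. This changes the constants in the gain but not its order. The order cannot be improved, even by a time-varying controller with unlimited memory and no requirement on the rate.

**Theorem 7.** *Consider any causal feedback that generates $u$ from $y$ with $|u|\le U$. Suppose that, for $d=0$ and all $x_0,w,\delta$, solutions of (2.1) exist on $[0,\infty)$ and satisfy $\limsup_{t\to\infty}|x(t)|\le\iota(\varepsilon)<\infty$. Then*
$$\iota(s)\ge\max\{s,\ U(s/(4U))^n\}\qquad\text{for all }s>0.$$

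*Proof.* Let $x^0$ be an unperturbed solution. Under the noises $w=\pm se_1$, the trajectories $x^0\mp se_1$ have the same output as $x^0$. Since $Ae_1=0$, both are solutions. They stay at distance $2s$ from each other, so $\iota(s)\ge s$.

Now take $w=0$ and $\delta=s\sin(\omega t)e_{n-1}$ with $\omega=4U/s$. Then $x_1^{(n)}=u+4U\cos\omega t$, and hence
$$\liminf_{T\to\infty}\frac1T\int_0^Tx_1^{(n)}(t)\cos\omega t\,dt\ge2U-U=U .$$
Integrate by parts $n$ times. The boundary terms are bounded because $x$ and $\delta$ are bounded, so the left side is at most $\omega^n\iota(s)$. ∎

It remains to check that normalization keeps the features for which the delay was introduced. Denote by $\omega_d$ the modulus of continuity of $d$.

**Theorem 8.** *Under the conditions of Theorem 6, let $w=0$, $\delta=0$ and $0<\varkappa<\eta^{-1}\ln(1+\chi)$.*

*(a) There is $\Theta\in\mathcal K$ such that $|x(t)|\le\Theta(\|x_0\|)e^{-e^{\varkappa t}}$ for all $x_0$, $d$ and $t\geq0$.*

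*(b) If $x(0)\ne0$ and there is no interval of length $\eta$ on which $d=0$ almost everywhere, then $u$ is continuous on $[0,\infty)$.*

*(c) There is $C>0$ such that, for every uniformly continuous $d$ and almost all sufficiently large $t$,*
$$|u(t)+d(t)|\le C\big(h+\omega_d(h)\big),\qquad h=e^{-e^{\varkappa t}}.$$

*Proof.* Here $r=0$ and $m=\bar v$. If $L$ vanishes at some instant, then so does $m$. From that instant on, $x=0$, $L=0$ and $u+d=0$ almost everywhere. For (a) and (c), it therefore suffices to consider the initial interval on which $L>0$.

(a) Put $\Lambda=|A|_P+|b|_P(U+\Delta)$. Choose $c\in(0,1/8]$ with
$$\chi\Lambda(2c)^{\chi-1}\le a/(4p).$$
Let $\bar v(0)\le s$ and $T=T(s,c)$. For $t\ge T$ we have $m\le L\le2m\le2c$ and $|\dot L|\le\Lambda$.

Apply Lemma 5 with $\ell=L$ and $\tau=W(x/L)$. Whenever $(1-\nu)L^\chi<\tau<2L^\chi$, it gives $g\dot\tau\le-a+2\Lambda L^{\chi-1}\le-a/2$. At such instants,
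$$\frac d{dt}\big(\tau-(1-\nu)L^\chi\big)\le-\frac a{2p}+\frac a{4p}<0 .$$
Consequently, the inequality $\tau\le(1-\nu)L^\chi$ persists once it holds. By Step 2 above and $W(x/L)\le W(x/m)$, it holds at some instant of $[T,T+\eta]$, unless $L(T+\eta)=0$. By (4.8),
$$\Phi=L^\chi\qquad\text{for }t\ge T+\eta\text{ with }L(t)>0. \tag{5.7}$$
Thus $x=LD(L^\chi)z$ with $|z|_P\le1$. It follows that $m(t+\eta)\le c_1m(t)^{1+\chi}$ for $t\geq T+\eta$, where $c_1$ depends only on $P$ and $\chi$.

Take $\chi'\in(e^{\varkappa\eta},1+\chi)$, and decrease $c$ so that $m(t+\eta)\le m(t)^{\chi'}$. Iteration gives (3.5) with $\varkappa'=\eta^{-1}\ln\chi'>\varkappa$, and Lemma 2(b) applies.

(b) The control is continuous while $L>0$. Suppose that $L$ has a first zero $t_*$. Since $x(0)\ne0$, we have $t_*>\eta$. On $[t_*-\eta,t_*)$ we have $x=0$ and $L>0$, so $u=0$. Then $d=0$ almost everywhere on this interval, contrary to the assumption.

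(c) By (5.7) and the computation in (4.12),
$$L^{1+\chi}\dot z=b(u+d)+LAz-\dot LL^\chi(\chi G+I_n)z .$$
The last two terms are $O(L)$. Fix a large $t$ with $L(t)>0$. Part (a), used with a slightly larger rate, shows that $0<L\le h$ on $[t-h,t]$.

On this interval, let $\xi(\cdot)=k\sigma(z(\cdot))-d(t)$. Then $|\xi|\le k+U$. With $c_2=(U-\Delta)/(k+U)$,
$$\operatorname{sign}(\xi)\big(\operatorname{sat}_U(k\sigma(z))-d(t)\big)\ge\min\{|\xi|,U-\Delta\}\ge c_2|\xi| .$$
Hence, for a constant $c_3$ and almost everywhere on $[t-h,t]$,
$$L^{1+\chi}\,|\xi|'\le k|b|_P\big(-c_2|\xi|+\omega_d(h)+c_3h\big).$$
Integration gives
$$|\xi(t)|\le\frac{\omega_d(h)+c_3h}{c_2}+(k+U)\exp\big(-c_2k|b|_Ph^{-\chi}\big).$$
The last term is $O(h)$, and $|u(t)+d(t)|\le|\xi(t)|$. ∎

For the same $\chi$ and $\eta$, the range of rates in Theorem 8(a) is larger than the range established for (4.1) in Theorem 3(a).

The absence of noise in Theorem 8(c) is essential for every exact controller. This follows from an indistinguishability argument familiar from differentiation [8]. Take $d=0$, $\delta=0$ and $w=(\phi,\dot\phi,\dots,\phi^{(n-1)})^\top$, where $\phi$ is the sinusoid with $\phi^{(n)}=\Delta\cos\omega t$. Then $y$ obeys the noise-free system with matched disturbance $\Delta\cos\omega t$, so exact rejection forces $y\to0$. The time average of $u\cos\omega t$ therefore tends to $-\Delta/2$, although $\|w\|_\infty=O(1/\omega)$ as $\omega\to\infty$.

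Note also that the optimality in Theorems 6 and 7 concerns the Euclidean norm of the state and the joint amplitude of $(w,\delta)$, as in [7]. The finer componentwise accuracy of homogeneous laws under weighted noise [9, 11] is not claimed for (4.5).

## 6. Example

The design is explicit for the double integrator. Let $n=2$, $\eta\le1$, $a=18/\eta$ and $\alpha=4a$. The construction in Lemma 4 gives
$$P=\frac{2\alpha^2}{(U-\Delta)^2}\begin{bmatrix}\alpha^2&\alpha\\ \alpha&2\end{bmatrix},\qquad|A|_P=\alpha,\qquad|G|_P\le1+\sqrt2 .$$
Thus $\mu=1/100$ and $k=200U$ satisfy (4.4), and (4.5) becomes
$$u=-U\operatorname{sat}_1\Big(\frac{200\,\alpha}{(U-\Delta)L}\Big(\frac{\alpha y_1}{\Phi^2}+\frac{2y_2}\Phi\Big)\Big),\qquad\Phi=\max\{V,L^\chi\}.$$
For $y\neq0$, the value $V$ is the positive root of
$$(U-\Delta)^2L^2V^4=2\alpha^2\big(\alpha^2y_1^2+2\alpha Vy_1y_2+2V^2y_2^2\big).$$

Starting from rest, this loop keeps $|x|=O(\varepsilon)$ as $\varepsilon\to0$, for all admissible $d,w,\delta$. Under (4.1), with any tuning covered by Theorem 3, a constant position offset $\varepsilon$ already produces a peak velocity of order $\sqrt\varepsilon$. This comparison concerns orders of magnitude only, since the constants in (4.4) and in Theorem 6 have not been optimized.

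## 7. Conclusions

Under the ILF decay inequality, the delayed HOSMC of [7] is ISS with a hyperexponential transient for every $\chi>1$, and its small-signal gain has exact order $\varepsilon^{1/n}$. Normalizing the measured state by its running maximum, with the tuning of Section 4, gives a gain of order $\varepsilon+\varepsilon^n$, which is optimal for bounded feedback. Exact rejection and hyperexponential convergence are retained for every control bound above $\Delta$. The best constant in the gain, and its dependence on the convergence rate, remain open.

## References

[1] E. Bernuau, A. Polyakov, D. Efimov, and W. Perruquetti, *Verification of ISS, iISS and IOSS properties applying weighted homogeneity*, Systems Control Lett., 62 (2013), pp. 1159–1167.

[2] Y. Chitour, M. Harmouche, and S. Laghrouche, *$L_p$-stabilization of integrator chains subject to input saturation using Lyapunov-based homogeneous design*, arXiv:1411.6262, 2014.

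[3] D. Efimov, A. Polyakov, L. Fridman, W. Perruquetti, and J.-P. Richard, *Delayed sliding mode control*, Automatica, 64 (2016), pp. 37–43.

[4] S. Gutman, *Uncertain dynamical systems: A Lyapunov min-max approach*, IEEE Trans. Automat. Control, 24 (1979), pp. 437–443.

[5] V. I. Korobov, *A general approach to the solution of the bounded control synthesis problem in a controllability problem*, Mat. Sb., 109 (1979), pp. 582–606.

[6] M. Labbadi and D. Efimov, *On hyperexponential stabilization of a chain of integrators in continuous and discrete time subject to unmatched perturbations*, arXiv:2511.12567, 2025.

[7] M. Labbadi, D. Efimov, and L. Fridman, *Robustness of delayed higher order sliding mode control*, arXiv:2512.18018, 2025.

[8] A. Levant, *Robust exact differentiation via sliding mode technique*, Automatica, 34 (1998), pp. 379–384.

[9] A. Levant, *Homogeneity approach to high-order sliding mode design*, Automatica, 41 (2005), pp. 823–830.

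[10] A. N. Nekhoroshikh, D. Efimov, A. Polyakov, W. Perruquetti, and I. B. Furtat, *Hyperexponential and fixed-time stability of time-delay systems: Lyapunov–Razumikhin method*, IEEE Trans. Automat. Control, 68 (2023), pp. 1862–1869.

[11] A. Polyakov, *Generalized Homogeneity in Systems and Control*, Springer, 2020.

[12] A. Polyakov, D. Efimov, and W. Perruquetti, *Finite-time and fixed-time stabilization: Implicit Lyapunov function approach*, Automatica, 51 (2015), pp. 332–340.

[13] A. Polyakov and M. Krstic, *Fixed-time stabilization with a prescribed constant settling time by static feedback for delay-free and input delay systems*, arXiv:2307.01621, 2023.

[14] A. R. Teel, *Connections between Razumikhin-type theorems and the ISS nonlinear small gain theorem*, IEEE Trans. Automat. Control, 43 (1998), pp. 960–964.

[15] V. I. Utkin, *Variable structure systems with sliding modes*, IEEE Trans. Automat. Control, 22 (1977), pp. 212–222.

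[16] K.-K. Zhang, E. Fridman, and P. Wang, *Fixed-time stabilization of systems with nilpotent matrices in the presence of large unknown delays*, arXiv:2607.24595, 2026.

[17] B. Zhou, G. Duan, and Z. Lin, *A parametric Lyapunov equation approach to the design of low gain feedback*, IEEE Trans. Automat. Control, 53 (2008), pp. 1548–1554.
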